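# Assortment Bandits with Adversarial Arrivals and Unknown Markov Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markov chain choice model, a customer arrives with a first choice among $n$ products and follows a Markov chain until she reaches an offered product or leaves. We study online assortment selection when the chain is unknown, the first choices are set by an adaptive adversary, and the seller observes only the purchase. For any finite class $\Pi$ of contextual policies and any downward-closed constraints, we give an algorithm with regret $\tilde O\big(\sqrt{nT(n^2+\log|\Pi|)}+n^4\big)$ over $T$ rounds. The bound requires no assumption on the chain. We prove lower bounds that match it up to logarithmic factors for long horizons. Published guarantees for this choice model have order $T^{2/3}$ and require i.i.d. customers. Our result is statistical: the algorithm is not computationally efficient.

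## 1 Introduction

The Markov chain choice model was developed by Blanchet, Gallego, and Goyal (2016). It separates demand into two parts. An arrival distribution gives the product that a customer wants first, and a transition matrix gives what she tries next if that product is not offered. The model contains the multinomial logit (MNL) model as a special case. In the online problem, a seller repeatedly offers an assortment, sees the purchase, and tries to minimize regret. The first choice and the path that follows it are hidden.

Earlier work treats two extremes. When all customers follow one fixed model, explore-then-commit algorithms have regret of order $T^{2/3}$, up to logarithms (Gallego and Lu 2021; Li et al. 2025). When the whole model may change in every round, polynomial regret is impossible. Even for MNL models and assortments of size $K$, the minimax regret is $\Theta_K(\sqrt{n^KT})$, as if the assortments were unrelated arms (Han, Wang, and Chen 2021).

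Many markets lie between these extremes. What customers want first changes with seasons and advertising, while the similarity between products changes little. We therefore let an adversary choose every first choice, and keep the transition matrix fixed but unknown. This formulation contains the i.i.d. problem. We ask whether it admits $\mathrm{poly}(n)\sqrt T$ regret, and at what rate.

The difficulty is that no choice probability is stable, so there is nothing to estimate by repeating an assortment. We use an invariance instead. For each product $j$, there is a fixed unknown function of the purchase whose mean is the same under all assortments containing $j$. If these functions were known, the problem would be a semi-bandit. We run exponential weights over candidates for them. A wrong candidate gives biased reward estimates, so we also keep one confidence set per product. These sets are built from forecasts that remain valid under adversarial arrivals.

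Our contributions are (a) a regret bound of $\tilde O(\sqrt{nT(n^2+\log|\Pi|)}+n^4)$ against any policy class $\Pi$, with adversarial first choices, revenues and constraints, (b) a way to learn the substitution structure without a stable arrival distribution, and (c) lower bounds showing that both terms under the square root are needed. Thus the costs of learning the chain and of learning the policy add, rather than multiply.

## 2 Related Works

**Markov Chain Choice.** With known parameters, the unconstrained assortment problem is solvable in polynomial time (Blanchet, Gallego, and Goyal 2016; Feldman and Topaloglu 2017). The cardinality-constrained problem is APX-hard (Désir et al. 2020). Gupta and Hsu (2017) identify the parameters from exact choice probabilities. The closest work is that of Gallego and Lu (2021) and Li et al. (2025). Their algorithms are computationally efficient, which ours is not, but they estimate a fixed model and then commit to an assortment.

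**Assortment and Slate Bandits.** Stochastic MNL bandits admit $\tilde O(\sqrt{nT})$ regret (Agrawal et al. 2019). Contextual versions assume a parametric link between contexts and utilities (Chen, Wang, and Zhou 2020). We assume no link between contexts and first choices. Our weighting of experts follows Exp4 (Auer et al. 2002) and its version for slates (Kale, Reyzin, and Schapire 2010). In the slate problem each item has its own observed reward. Here the item rewards depend on the unknown chain.

**Learning with Hidden Structure.** Feng and Chen (2023) sum over hidden paths in an acyclic linear causal model to obtain linear relations among the observed nodes, and then keep a confidence set for each node. We use both techniques, for chains that may have cycles. Eliminating hypotheses through linear moment conditions is the basis of Bellman rank and bilinear classes (Jiang et al. 2017; Du et al. 2021). Fixed dynamics with an adversarial component are studied by Jin et al. (2020), with observed trajectories, and in a general framework by Liu, Wei, and Zimmert (2025). Our forecasts use defensive forecasting (Levin 1976; Vovk, Takemura, and Shafer 2005). Our counting lemma is the argument of Russo and Van Roy (2013), with truncated squares.

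## 3 Model and Preliminaries

There are $n\ge2$ products. Let $[n]_0=\{0,1,\dots,n\}$, where $0$ means no purchase. The unknown matrix $\rho$ is any stochastic matrix on $[n]_0$ for which $0$ is absorbing.

For a start state $i$ and an assortment $S\subseteq[n]$, let $I(i,S)$ be the first element of $S$ visited by the chain started at $i$, counting time zero. If there is none, $I(i,S)=0$. A revenue function is a map $r:[n]_0\to[0,1]$ with $r(0)=0$. We treat functions and distributions on $[n]_0$ as vectors.

Each round $t=1,\dots,T$, where $T\ge 3$, proceeds as follows.

1. Knowing the earlier rounds, the adversary picks a context $x_t$ and a first choice $i_t\in[n]_0$. The context specifies a revenue function $r_t$ and a nonempty family $\mathcal S_t$ of feasible assortments. It may contain other information as well.
2. The seller sees $x_t$, but not $i_t$, and offers $S_t\in\mathcal S_t$.
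3. The seller observes a fresh draw $I_t$ of $I(i_t,S_t)$ and earns $r_t(I_t)$.

Each $\mathcal S_t$ is *downward closed*: subsets of feasible sets are feasible. This covers cardinality, knapsack, matroid and availability constraints. Product $j$ is *available* in round $t$ if $\{j\}\in\mathcal S_t$.

A policy maps each context to a feasible assortment. Put $v_t(i,S)=\mathbb E[r_t(I(i,S))]$, with the expectation over the chain only. For a known finite policy class $\Pi$, the regret is

$$R(T)=\max_{\pi\in\Pi}\ \mathbb E\Big[\sum_{t=1}^T\big(v_t(i_t,\pi(x_t))-r_t(I_t)\big)\Big].$$

The usual stochastic problem has one context, i.i.d. first choices, and one constant policy for each feasible assortment. The notation $\tilde O$ hides powers of $\log n$ and $\log T$.

## 4 Algorithm for Adversarial Arrivals

### 4.1 Summing Out the Hidden Path

Let $h_j^*(i)$ be the probability that the chain started at $i$ ever visits product $j$. Then $h_j^*(j)=1$ and $h_j^*(0)=0$. The upper bound uses the choice model only through the next two lemmas. The second is a form of the classical decomposition of an optimal stopping value into potentials (see Dynkin and Yushkevich 1969).

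**Lemma 1 (Invariance).** *If $j\in S$, then $\mathbb E[h_j^*(I(i,S))]=h_j^*(i)$ for every $i$.*

**Lemma 2 (Additive Form of the Revenue).** *For every revenue function $r$ and assortment $S$, there are $A\subseteq S$ and $c\in[0,1]^A$ such that $u=\sum_{j\in A}c_jh_j^*$ satisfies $u\ge r$ on $S$, $u=r$ on $A\cup\{0\}$, and $u\le1$ everywhere.*

Both are proved in Appendix B. They show that $A$ earns at least as much as $S$ from every first choice. They also show that its revenue is a sum over products, and that the term of $j$ can be estimated from any assortment containing $j$.

### 4.2 The Algorithm

Set

$$L=\ln T,\quad \Gamma=n^2L+\ln|\Pi|,\quad \beta=300nL,\quad \eta=\sqrt{\frac{n^3L^3}{T}},\quad \xi=\eta^2+\sqrt{\frac{\Gamma}{nT}}.$$

If $n\xi>1/2$, the bound we will prove is trivial. So assume $n\xi\le1/2$, which implies $\eta\le1/2$ and $T>n$.

**Candidates.** Let $\mathcal H_j$ be the set of maps $h:[n]_0\to\{1/T,2/T,\dots,1\}$ with $h(0)=1/T$ and $h(j)=1$. Rounding $h_j^*$ up to this grid gives $h_j^\circ\in\mathcal H_j$, with $0\le h_j^\circ-h_j^*\le1/T$.

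**Experts.** An expert is a tuple $e=(h_{e,1},\dots,h_{e,n},\pi)\in\prod_j\mathcal H_j\times\Pi$. A *certificate* for $e$ in round $t$ is a pair $A\subseteq\pi(x_t)$, $c\in[0,1]^A$ such that $u=\sum_{j\in A}c_jh_{e,j}$ satisfies

$$u\ge r_t\ \text{ on }\pi(x_t),\qquad u\le r_t+\frac nT\ \text{ on }A\cup\{0\},\qquad u\le2\ \text{ on }[n]_0.\tag{1}$$

Let $(A_t(e),c_t(e))$ be any certificate, and put $A_t(e)=\emptyset$ if there is none. We add one *null expert*, which always has $A_t(e)=\emptyset$. Every $A_t(e)$ is feasible, and the last two conditions of (1) hold for every expert.

**Estimates and losses.** In round $t$ the algorithm draws $S_t$ from a distribution $\mu_t$. For available $j$, let $q_{t,j}=\mu_t(j\in S)$. The algorithm ensures $q_{t,j}\ge\mu_t(\{j\})\ge\xi$. If $S$ is offered and $i$ is chosen, the estimated reward of $e$ is

$$g_t(e,S,i)=\sum_{j\in A_t(e)\cap S}\frac{c_{t,j}(e)\,h_{e,j}(i)}{q_{t,j}}\ \in\ [0,2/\xi].\tag{2}$$

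Before the draw, the algorithm also issues a *forecast* $p_t$. This assigns a distribution $p_t(S)$ on $S\cup\{0\}$ to each $S\in\mathcal S_t$. Put

$$\bar p_{t,j}=\mathbb E_{S\sim\mu_t}[p_t(S)\mid j\in S],\qquad D(a,b)=(\sqrt a-\sqrt b)^2.$$

For available $j$ and $h\in\mathcal H_j$, define

$$\ell_{t,j}(h)=\mathbb 1\{j\in S_t\}\,D\big(\bar p_{t,j}\cdot h,\ p_t(S_t)\cdot h\big)+\xi\,D\big(\bar p_{t,j}\cdot h,\ p_t(\{j\})\cdot h\big).\tag{3}$$

For unavailable $j$, put $\ell_{t,j}=0$. This loss measures how far $h$ is from satisfying Lemma 1 under the forecast.

> **Algorithm 1: MC-Exp4.** For $t=1,\dots,T$:
>
> 1. Let $\mathcal C_{t,j}=\{h\in\mathcal H_j:\sum_{s<t}\ell_{s,j}(h)\le\beta\}$. Call $e$ *active* if it is the null expert or if $h_{e,j}\in\mathcal C_{t,j}$ for all $j$.
> 2. On the active experts, let $P_t(e)\propto\exp\big(\frac\xi2\sum_{s<t}g_s(e,S_s,I_s)\big)$.
> 3. Observe $x_t$. Let $\mu_t$ be the law of the assortment drawn in step 4, and obtain $p_t$ from Algorithm 2.
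> 4. Draw $e_t\sim P_t$. Independently, with probability $1-n\xi$, call the round *regular* and offer $A_t(e_t)$. Otherwise draw $j$ uniformly from $[n]$, and offer $\{j\}$ if it is available and $\emptyset$ if not.
> 5. Observe $I_t$ and record the estimates (2) and the losses (3).

The forecast is chosen so that a finite set of fictitious bettors cannot jointly profit from it. Define

$$G_t(S,i)=\mathbb E_{e\sim P_t}[g_t(e,S,i)],\qquad Z_t(S,i)=G_t(S,i)-r_t(i).$$

Each bettor starts with wealth $1$. If the forecast is $p$ and the outcome $(S_t,I_t)$ is $(S,i)$, its wealth is multiplied by the following factor.

- The *revenue bettor* has factor $1+\frac\xi8\big(Z_t(S,i)-p(S)\cdot Z_t(S,\cdot)\big)$.
- There is one *product bettor* for each $j$ and $h\in\mathcal H_j$. Its factor is $1$ if $j\notin S$. Otherwise it is $1+\kappa(S)\,(h(i)-\varphi(S))$, where

$$\varphi(S)=p(S)\cdot h,\qquad w(S)=\frac{\alpha-\varphi(S)}{\alpha+\varphi(S)},\qquad \kappa(S)=\frac{w(S)}{10}+\frac{w(S)^2}{50},\tag{4}$$

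and $\alpha\in[1/T,1]$ is the unique number with $\mathbb E_{S\sim\mu_t}[w(S)\mid j\in S]=0$.

> **Algorithm 2: Forecast.** Return a forecast $p_t$ under which the total wealth of the bettors does not increase, for any $S\in\mathcal S_t$ and any $i\in S\cup\{0\}$. Update the wealths once $(S_t,I_t)$ is observed.

**Lemma 3 (Existence of the Forecast).** *Such a forecast always exists. Every bettor's wealth stays in $(0,T^n]$.*

### 4.3 Regret Analysis

The analysis has three components. The first shows that the correct candidates survive. The common mean in Lemma 1 is $h_j^*(i_t)$, which the adversary controls. Because $w$ is centered, this mean cancels from our bound on the bettor's growth. The quadratic term of $\kappa$ pays for the variance, which the adversary also controls.

**Lemma 4 (Confidence Sets).** *With probability at least $1-2/T$, we have $h_j^\circ\in\mathcal C_{T+1,j}$ for all $j$.*

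The second component expresses the bias of the estimates through the forecasts. For $j\in A_t(e)$, define the *forecast gap* and its weighted mean by

$$\Delta_{t,j}(e)=\big(\bar p_{t,j}-p_t(A_t(e))\big)\cdot h_{e,j},\qquad W_t=\mathbb E_{e\sim P_t}\sum_{j\in A_t(e)}c_{t,j}(e)\,\Delta_{t,j}(e).$$

**Lemma 5 (Reduction to Forecast Gaps).** $\ R(T)\le\mathbb E\sum_tW_t+7\Gamma/\xi+5n\xi T+2n$.

The third component shows that active candidates cannot have large gaps often.

**Lemma 6 (Sum of Forecast Gaps).** $\ \mathbb E\sum_tW_t\le4\eta T+O(n^3L^3/\eta)$.

Lemmas 3–6 are proved in Appendix C.

**Theorem 1 (Regret Bound of MC-Exp4).** *For every matrix $\rho$, every finite policy class $\Pi$ and every adaptive adversary,*

$$R(T)=O\Big(\sqrt{nT\ln|\Pi|}+(n\ln T)^{3/2}\sqrt T+n^4\ln^3T\Big),$$

*where the implied constant is universal.*

*Proof.* We have $n\xi T=n^4L^3+\sqrt{nT\Gamma}$. If $n\xi>1/2$, the seller may offer $\emptyset$ throughout, since $R(T)\le T\le2n\xi T$. Otherwise combine Lemmas 5 and 6, using $\Gamma/\xi\le\sqrt{nT\Gamma}$ and $\eta T=n^3L^3/\eta=(nL)^{3/2}\sqrt T$. ∎

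**Corollary 1.** *Fix the feasible family, and let the first choices be adversarial.*

*(a) The regret against the best fixed assortment is $\tilde O(n^{3/2}\sqrt T+n^4)$.*

*(b) Suppose feasible assortments have at most $K$ products. For a given $J$, the regret against sequences of assortments with at most $J$ switches is $\tilde O(\sqrt{nT(n^2+JK)}+n^4)$.*

*Proof.* In (a), $|\Pi|\le2^n$. In (b), include $t$ in the context and note that $|\Pi|\le(T(n+1)^K)^{J+1}$. ∎

**Remarks.** The bound does not depend on the smallest transition probability, on the probability of leaving, or on the length of a customer's path. Part (a) contains the i.i.d. problem, where it improves the $T^{2/3}$ rate of the explore-then-commit algorithms. Part (b) shows that the cost of learning the chain is paid once, however often demand shifts.

Some restriction on how $\rho$ changes is necessary. A chain that changes freely includes adversarial MNL, so the lower bound of Han, Wang, and Chen (2021) would apply.

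The algorithm keeps exponentially many experts and computes a fixed point in each round. A polynomial-time version for general constraints should not be expected, because the problem is APX-hard even when the model is known (Désir et al. 2020).

## 5 Lower Bounds

**Theorem 2 (Lower Bounds).** *There are universal constants $c_0>0$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(a) There are a fixed revenue function and a fixed knapsack constraint such that, for $T\ge n^5\ln n$, every algorithm has regret at least $c_0\,n^{3/2}\sqrt{T/\ln n}$ against the best fixed assortment on some instance. The first choices in this instance are i.i.d.*

*(b) For $N\ge n$ and $T\ge n\ln N$, there is a class of at most $N$ policies against which every algorithm has regret at least $c_0\sqrt{nT\ln N/\ln n}$ on some instance. This holds even when $\rho$ is known.*

The proof is in Appendix D. Part (a) hides one slightly better product among about $n/2$ decoys, using the moment-matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Part (b) embeds a standard contextual bandit construction (compare Agarwal et al. 2012).

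**Remarks.** Let $N\ge2^n$ and $T\ge\max\{n^5\ln n,\ n\ln N\}$. Theorems 1 and 2 show that the minimax regret over downward-closed constraints and classes of at most $N$ policies is

$$\tilde\Theta\Big(\sqrt{nT\,(n^2+\ln N)}\Big).$$

Part (a) uses i.i.d. customers. So at these horizons, adversarial first choices raise the worst-case regret against a fixed assortment by logarithmic factors at most.

## 6 Conclusion and Future Work

A fixed but unknown substitution pattern is enough to make adversarial assortment selection learnable with $\mathrm{poly}(n)\sqrt T$ regret. We have determined the worst-case rate for long horizons, up to logarithms.

Three questions remain open. We do not know whether the $n^4$ term is necessary. Particular constraints may allow better rates than the worst case. Finally, the hardness obstacle does not apply to unconstrained assortments, so an efficient algorithm for adversarial arrivals may exist there.

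## References

Agarwal, A.; Dudík, M.; Kale, S.; Langford, J.; and Schapire, R. 2012. Contextual bandit learning with predictable rewards. *AISTATS*.

Agrawal, S.; Avadhanula, V.; Goyal, V.; and Zeevi, A. 2019. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5).

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Blanchet, J.; Gallego, G.; and Goyal, V. 2016. A Markov chain approximation to choice modeling. *Operations Research* 64(4).

Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2).

Chen, X.; Wang, Y.; and Zhou, Y. 2020. Dynamic assortment optimization with changing contextual information. *JMLR* 21.

Désir, A.; Goyal, V.; Segev, D.; and Ye, C. 2020. Constrained assortment optimization under the Markov chain–based choice model. *Management Science* 66(2).

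Du, S.; Kakade, S.; Lee, J.; Lovett, S.; Mahajan, G.; Sun, W.; and Wang, R. 2021. Bilinear classes: A structural framework for provable generalization in RL. *ICML*.

Dynkin, E. B.; and Yushkevich, A. A. 1969. *Markov Processes: Theorems and Problems*. Plenum.

Feldman, J.; and Topaloglu, H. 2017. Revenue management under the Markov chain choice model. *Operations Research* 65(5).

Feng, S.; and Chen, W. 2023. Combinatorial causal bandits. *AAAI*.

Gallego, G.; and Lu, W. 2021. An optimal greedy heuristic with minimal learning regret for the Markov chain choice model. SSRN working paper.

Gupta, A.; and Hsu, D. 2017. Parameter identification in Markov chain choice models. arXiv:1706.00729.

Han, Y.; Wang, Y.; and Chen, X. 2021. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.

Jiang, N.; Krishnamurthy, A.; Agarwal, A.; Langford, J.; and Schapire, R. 2017. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

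Jin, C.; Jin, T.; Luo, H.; Sra, S.; and Yu, T. 2020. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*.

Kale, S.; Reyzin, L.; and Schapire, R. 2010. Non-stochastic bandit slate problems. *NeurIPS*.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Levin, L. A. 1976. Uniform tests of randomness. *Soviet Mathematics Doklady* 17.

Li, S.; Luo, Q.; Huang, Z.; and Shi, C. 2025. Online learning for constrained assortment optimization under Markov chain choice model. *Operations Research* 73(1).

Liu, H.; Wei, C.-Y.; and Zimmert, J. 2025. Decision making in hybrid environments: A model aggregation approach. *COLT*.

Russo, D.; and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Vovk, V.; Takemura, A.; and Shafer, G. 2005. Defensive forecasting. *AISTATS*.

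# Appendix

## A Notations

| Notation | Meaning |
|---|---|
| $h_j^*,\ h_j^\circ$ | true hitting function of product $j$, and its rounding |
| $A_t(e),\ c_t(e)$ | assortment and coefficients of expert $e$ |
| $P_t,\ \mu_t$ | distributions over experts and over assortments |
| $q_{t,j}$ | probability that $j$ is offered |
| $p_t(S),\ \bar p_{t,j}$ | forecast for $S$, and its mean given $j\in S$ |
| $\mathbb E_t$ | expectation given the earlier rounds and $(x_t,i_t)$ |

## B Proofs for the Hidden Path (Section 4.1)

**Proof of Lemma 1.** A path that visits $j\in S$ enters $S$ no later than it visits $j$. Apply the strong Markov property at the first entrance to $S$. Paths that never enter $S$ contribute $h_j^*(0)=0$. ∎

**Proof of Lemma 2.** Write $v(i,B)=\mathbb E[r(I(i,B))]$. For a product $j\notin B$, the strong Markov property gives

$$v(i,B\cup\{j\})-v(i,B)=\Pr\{I(i,B\cup\{j\})=j\}\,\big(r(j)-v(j,B)\big).$$

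The probability equals $1$ when $i=j$. So adding $j$ to $B$ changes $\sum_iv(i,B)$ by an amount with the same sign as $r(j)-v(j,B)$.

Let $A$ be a smallest subset of $S$ maximizing $\sum_iv(i,A)$, and put $u=v(\cdot,A)$. Then $u\le1$, and $u=r$ on $A\cup\{0\}$. Optimality gives $u\ge r$ on $S\setminus A$. Minimality gives

$$d(j):=r(j)-v(j,A\setminus\{j\})>0\qquad(j\in A).$$

For $j,k\in A$, let $Q_{jk}=\Pr\{I(j,A\setminus\{j\})=k\}$. Restricted to $A$, we have $r=d+Qr$. Hence $\sum_{l<M}Q^ld=r-Q^Mr\le r$ for all $M$. Since $d>0$, the matrix $F=\sum_{l\ge0}Q^l$ is finite, and $r=Fd$ on $A$.

The matrix $Q$ describes the original chain watched only on $A$, with consecutive repetitions deleted. Started at $i\in A$, this chain visits $j$ with probability $h_j^*(i)$. As $F_{ij}$ is its expected number of visits to $j$, we get $F_{ij}=h_j^*(i)F_{jj}$.

Put $c_j=F_{jj}d(j)\ge0$. Then $r=\sum_{j\in A}c_jh_j^*$ on $A\cup\{0\}$. Evaluating at $j$ gives $c_j\le r(j)\le1$. Finally, for every $i$, Lemma 1 gives

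$$u(i)=\mathbb E\sum_{j\in A}c_jh_j^*(I(i,A))=\sum_{j\in A}c_jh_j^*(i).\qquad∎$$

## C Proofs for the Online Algorithm (Sections 4.2 and 4.3)

### C.1 Existence of the Forecast (Lemma 3)

In (4), $\varphi(S)\in[1/T,1]$. The conditional mean of $w$ is continuous in $(\alpha,p)$ and strictly increasing in $\alpha$. It is nonpositive at $\alpha=1/T$ and nonnegative at $\alpha=1$. So its root is unique and depends continuously on $p$.

All factors are therefore continuous in $p$. They are positive, because $|\kappa|\le0.12$ and $Z_t(S,\cdot)$ ranges over an interval of length at most $1+2/\xi\le3/\xi$. For each $S$, every factor has mean $1$ under $i\sim p(S)$.

Let $\Phi(p,S,i)$ be the change in total wealth, so that $\sum_ip(S)_i\Phi(p,S,i)=0$. Consider the continuous map of the product of simplices given by

$$p(S)_i\ \longmapsto\ \frac{p(S)_i+\Phi(p,S,i)^+}{1+\sum_{k\in S\cup\{0\}}\Phi(p,S,k)^+}.$$

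By Brouwer's theorem it has a fixed point. There, $\Phi(p,S,i)^+=p(S)_i\sum_k\Phi(p,S,k)^+$. If the sum were positive for some $S$, then $\Phi(p,S,i)>0$ whenever $p(S)_i>0$, contradicting the zero mean. So $\Phi(p,S,i)\le0$ for all outcomes.

The initial total wealth is $1+nT^{n-1}\le T^n$, which gives the second claim. ∎

### C.2 Confidence Sets (Lemma 4)

Fix $j$ and consider the product bettor with $h=h_j^\circ$. In a round where $j$ is available, let $\nu=\mu_t(\cdot\mid j\in S)$ and

$$\chi_t=\mathbb E_\nu\frac{(\alpha-\varphi)^2}{\alpha+\varphi}.$$

In other rounds, put $q_{t,j}\chi_t=0$. Since $\mathbb E_\nu w=0$,

$$\mathbb E_\nu[w\varphi]=-\mathbb E_\nu[w(\alpha-\varphi)]=-\chi_t,\qquad \mathbb E_\nu[w^2\varphi]\le\chi_t.\tag{5}$$

**Step 1: Growth of the wealth.** From $|\kappa|\le0.12|w|$ we get $\frac43\kappa^2\le w^2/50$. Hence

$$\kappa-\tfrac43\kappa^2\ge\frac w{10},\qquad \kappa+\tfrac43\kappa^2\le\frac w{10}+\frac{w^2}{25}.$$

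Let $a=h_j^*(i_t)$. By Lemma 1, for every $S\ni j$ the mean $a_S=\mathbb E_t[h(I_t)\mid S_t=S]$ lies in $[a,a+1/T]$. We use $(1+y)^{-1}\le1-y+\frac43y^2$ for $y\ge-1/4$, and $(h(i)-\varphi)^2\le h(i)+\varphi$. The bettor's factor $f_t$ then satisfies

$$\begin{aligned}\mathbb E_t[1/f_t\mid S_t=S]&\le1-a_S\big(\kappa-\tfrac43\kappa^2\big)+\varphi\big(\kappa+\tfrac43\kappa^2\big)\\&\le1-\frac{aw}{10}+\frac1{10T}+\frac{w\varphi}{10}+\frac{w^2\varphi}{25}.\end{aligned}$$

Average over $S_t$, recalling that $f_t=1$ when $j\notin S_t$. The term containing $a$ vanishes, and (5) gives

$$\mathbb E_t[1/f_t]\le\exp\Big(\frac1{10T}-0.06\,q_{t,j}\chi_t\Big).$$

So $\exp\big(0.06\sum_{s\le t}q_{s,j}\chi_s-\frac t{10T}\big)\big/\prod_{s\le t}f_s$ is a supermartingale. By Lemma 3, $\prod_{s\le T}f_s\le T^n$. By Markov's inequality, with probability at least $1-T^{-2}$,

$$\sum_tq_{t,j}\chi_t\le\frac{nL+2L+0.1}{0.06}\le35nL.\tag{6}$$

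**Step 2: From $\chi_t$ to the loss.** Let $\bar\varphi=\mathbb E_\nu\varphi=\bar p_{t,j}\cdot h$. Since $\mathbb E_\nu\sqrt\varphi\le\sqrt{\bar\varphi}$,

$$\mathbb E_\nu D(\bar\varphi,\varphi)=2\bar\varphi-2\sqrt{\bar\varphi}\,\mathbb E_\nu\sqrt\varphi\le2\operatorname{Var}_\nu(\sqrt\varphi)\le2\,\mathbb E_\nu D(\alpha,\varphi)\le2\chi_t.$$

The first term of (3) has conditional mean $q_{t,j}\mathbb E_\nu D(\bar\varphi,\varphi)$. The second is at most this quantity, because $\mu_t(\{j\})\ge\xi$. Thus $\mathbb E_t\ell_{t,j}(h)\le4q_{t,j}\chi_t$.

As $\ell_{t,j}(h)\in[0,2]$, we have $\mathbb E_t\exp(\ell_{t,j}(h)/2)\le1+\mathbb E_t\ell_{t,j}(h)\le\exp(\mathbb E_t\ell_{t,j}(h))$. A second use of Markov's inequality shows that, with probability at least $1-T^{-2}$,

$$\sum_t\ell_{t,j}(h)\le2\sum_t\mathbb E_t\ell_{t,j}(h)+4L.$$

With (6), the right side is at most $280nL+4L\le\beta$. A union bound over $j$ gives failure probability at most $2n/T^2\le2/T$. ∎

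### C.3 Reduction to Forecast Gaps (Lemma 5)

Fix $\pi\in\Pi$ and let $e^\circ=(h_1^\circ,\dots,h_n^\circ,\pi)$.

**Step 1: The correct expert.** Apply Lemma 2 to $r_t$ and $\pi(x_t)$. Rounding raises $u$ by at most $n/T\le1$, so $e^\circ$ has a certificate in every round. Let $(A,c)$ be the one that the algorithm selects, and let $I'=I(i_t,\pi(x_t))$. Then

$$\mathbb E_tg_t(e^\circ,S_t,I_t)\ge\sum_{j\in A}c_jh_j^*(i_t)=\mathbb E_t\sum_{j\in A}c_jh_j^*(I')\ge v_t(i_t,\pi(x_t))-\frac nT.\tag{7}$$

The first step uses $h_j^\circ\ge h_j^*$ and Lemma 1. The second uses Lemma 1 and $A\subseteq\pi(x_t)$. The third uses $h_j^*\ge h_j^\circ-1/T$ and the first condition of (1).

**Step 2: Second moments.** By the Cauchy–Schwarz inequality and $u\le2$,

$$g_t(e,S,i)^2\le2\sum_{j\in A_t(e)\cap S}q_{t,j}^{-2}.$$

Also $P_t(j\in A_t(e))\le q_{t,j}/(1-n\xi)\le2q_{t,j}$. So for all $i$,

$$G_t(S,i)^2\le\mathbb E_{e\sim P_t}\,g_t(e,S,i)^2\le V_t(S):=4\sum_{j\in S}\frac1{q_{t,j}},\qquad \mathbb E_tV_t(S_t)\le4n.\tag{8}$$

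**Step 3: Exponential weights.** Let $\Psi_t$ be the total unnormalized weight of the active experts. Then $\ln\Psi_1\le\Gamma$. The active set only shrinks, and $\xi g_t/2\le1$. Using $e^y\le1+y+y^2$ for $y\le1$,

$$\ln\frac{\Psi_{t+1}}{\Psi_t}\le\frac\xi2G_t(S_t,I_t)+\frac{\xi^2}4V_t(S_t).$$

On the event of Lemma 4, $e^\circ$ stays active, so $\ln\Psi_{T+1}\ge\frac\xi2\sum_tg_t(e^\circ,S_t,I_t)$. The complementary event has probability at most $2/T$, and on it this sum is still at most $2T/\xi$. Since $G_t,V_t\ge0$,

$$\mathbb E\sum_tg_t(e^\circ,S_t,I_t)\le\mathbb E\sum_tG_t(S_t,I_t)+\frac{2\Gamma+4}\xi+2n\xi T.\tag{9}$$

**Step 4: The revenue bettor.** Let $y_t=Z_t(S_t,I_t)-p_t(S_t)\cdot Z_t(S_t,\cdot)$. Then $|\xi y_t/8|\le3/8$, and (8) gives $y_t^2\le2+2V_t(S_t)$. By Lemma 3, $\sum_t\ln(1+\xi y_t/8)\le nL$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$\mathbb E\sum_tZ_t(S_t,I_t)\le\mathbb E\sum_tp_t(S_t)\cdot Z_t(S_t,\cdot)+\frac{8nL}\xi+2n\xi T.\tag{10}$$

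**Step 5: Evaluating the forecast.** By (2) and the definition of $\bar p_{t,j}$,

$$\mathbb E_t[p_t(S_t)\cdot G_t(S_t,\cdot)]=\mathbb E_{e\sim P_t}\sum_{j\in A_t(e)}c_{t,j}(e)\,\bar p_{t,j}\cdot h_{e,j}.$$

The round is regular with probability $1-n\xi$, and $p_t(A_t(e))$ is supported on $A_t(e)\cup\{0\}$. So the second condition of (1) gives

$$\mathbb E_t[p_t(S_t)\cdot r_t]\ge\mathbb E_{e\sim P_t}\sum_{j\in A_t(e)}c_{t,j}(e)\,p_t(A_t(e))\cdot h_{e,j}-\frac nT-n\xi.$$

Subtracting,

$$\mathbb E_t[p_t(S_t)\cdot Z_t(S_t,\cdot)]\le W_t+\frac nT+n\xi.\tag{11}$$

Combine (7), (9), (10) and (11), and use $2\Gamma+4+8nL\le7\Gamma$. ∎

### C.4 A Technical Lemma

**Lemma 7.** *Let $y_t,f_t\in\mathbb R^d$ for $t=1,\dots,M$, with $\|y_t\|_2\le Y$ and $\|f_t\|_\infty\le1$. Let $\epsilon>0$. Suppose that for every $t$,*

$$y_t\cdot f_t\ge2\epsilon\qquad\text{and}\qquad\sum_{s<t}\min\{(y_s\cdot f_t)^2,\epsilon^2\}\le B\epsilon^2.$$

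*Then $M\le(B+1)\,d\log_3(1+MY^2/\epsilon^2)$.*

*Proof.* Place the indices in order into $\lfloor B\rfloor+1$ bins. When $t$ arrives, some bin has $\sum_s\min\{(y_s\cdot f_t)^2,\epsilon^2\}<\epsilon^2$. No term of that sum is truncated. Put $t$ in this bin.

Before the insertion, the bin's matrix $\Sigma=(\epsilon^2/d)\,\mathrm{Id}+\sum_sy_sy_s^\top$ satisfies $f_t^\top\Sigma f_t\le2\epsilon^2$. By the Cauchy–Schwarz inequality, $y_t^\top\Sigma^{-1}y_t\ge2$. So the insertion at least triples $\det\Sigma$.

The trace of $\Sigma$ never exceeds $\epsilon^2+MY^2$. So its determinant grows in total by a factor of at most $(1+MY^2/\epsilon^2)^d$. This bounds the size of each bin. ∎

We also need the following inequality. For $a,b\ge0$ and $H\ge\max\{a,\epsilon\}$,

$$\min\{(a-b)^2,\epsilon^2\}\le9H\,D(a,b).\tag{12}$$

If $b\le4H$, then $(a-b)^2=(\sqrt a+\sqrt b)^2D(a,b)\le9HD(a,b)$. If $b>4H$, then $D(a,b)\ge H$, so $\epsilon^2\le HD(a,b)$.

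### C.5 Sum of Forecast Gaps (Lemma 6)

**Step 1: Removing relatively small gaps.** Fix $t$ and $e$, and drop them from the notation. For $j\in A$, let $m_j=\bar p_j\cdot h_j$. Put

$$X=\sum_{j\in A}c_j\Delta_j,\qquad X'=\sum_{j\in A}\Delta_j\,\mathbb 1\{\Delta_j>\eta m_j\}.$$

We have $\sum_jc_jm_j=X+p(A)\cdot u\le X+2$. Therefore $X\le\eta(X+2)+X'$, which gives $X\le4\eta+2X'$.

A round is regular with probability at least $1/2$, independently of $e_t$. Hence

$$\mathbb E\sum_tW_t\le4\eta T+4\,\mathbb E\sum_{j=1}^n\sum_{t\in\mathcal T_j}\Delta_{t,j}(e_t),\tag{13}$$

where $\mathcal T_j$ is the set of regular rounds with $j\in S_t$ and $\Delta_{t,j}(e_t)>\eta\,\bar p_{t,j}\cdot h_{e_t,j}$. We bound the inner sum on every sample path.

**Step 2: What the confidence set provides.** Fix $j$. For $t\in\mathcal T_j$, write

$$h_t=h_{e_t,j},\qquad \bar p_t=\bar p_{t,j},\qquad \Delta_t=(\bar p_t-p_t(S_t))\cdot h_t.$$

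All $h\in\mathcal H_j$ agree on $\{0,j\}$. So the number $\hat a_t=p_t(\{j\})\cdot h\ge1/T$ does not depend on $h$. It gives a common scale on which different candidates can be compared.

Since $h_t\in\mathcal C_{t,j}$ and $\xi\ge\eta^2$, summing over $s\in\mathcal T_j$ with $s<t$ gives

$$\sum_sD(\bar p_s\cdot h_t,\ p_s(S_s)\cdot h_t)\le\beta,\qquad \sum_sD(\bar p_s\cdot h_t,\ \hat a_s)\le\frac\beta{\eta^2}.\tag{14}$$

Rounds with $\Delta_t\le1/T$ contribute at most $1$ in total. Split the others into at most $\log_2T+1$ classes $\Delta_t\in(2\epsilon,4\epsilon]$, where $\epsilon\in[\frac1{4T},\frac14]$ is a power of two.

Fix a class and let $b=8\epsilon/\eta$. Each of its rounds satisfies $\bar p_t\cdot h_t<\Delta_t/\eta\le b/2$.

**Step 3: Rounds of the class with $\hat a_t>b$.** Let $y_t=(p_t(\{j\})-\bar p_t)/\hat a_t$. Then $\|y_t\|_2\le2T$ and $y_t\cdot h_t\ge1/2$. For two such rounds $s<t$, apply (12) with $a=H=\hat a_s$ and truncation level $\hat a_s/4$. This gives

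$$\min\{(y_s\cdot h_t)^2,\tfrac1{16}\}\le\frac9b\,D(\hat a_s,\ \bar p_s\cdot h_t).$$

By (14), the sum over $s$ is at most $9\beta/(8\eta\epsilon)$. So Lemma 7 applies at level $1/4$, with $f_t=h_t$ and $B=18\beta/(\eta\epsilon)$.

**Step 4: Rounds of the class with $\hat a_t\le b$.** Let $y_t=\bar p_t-p_t(S_t)$. Then $\|y_t\|_2\le2$ and $y_t\cdot h_t>2\epsilon$. Fix such a round $t$, and consider the earlier such rounds $s$.

- If $\bar p_s\cdot h_t>4b$, then $D(\bar p_s\cdot h_t,\hat a_s)\ge b$. By (14), there are at most $\beta/(\eta^2b)=\beta/(8\eta\epsilon)$ of these rounds.
- For the others, apply (12) with $H=4b$. By (14), their terms $\min\{(y_s\cdot h_t)^2,\epsilon^2\}$ sum to at most $36b\beta=288\epsilon\beta/\eta$.

So Lemma 7 applies at level $\epsilon$, with $f_t=h_t$ and $B=289\beta/(\eta\epsilon)$.

**Step 5: Summation.** In both applications the dimension is $n+1$, and the ratio of $Y$ to the level is at most $8T$. Let $\Lambda=(n+1)\log_3(1+64T^3)=O(nL)$. The class contributes at most

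$$4\epsilon\Big(\frac{307\beta}{\eta\epsilon}+2\Big)\Lambda=O\Big(\frac{n^2L^2}\eta\Big).$$

Sum over the $O(L)$ classes and the $n$ products, and substitute in (13). ∎

## D Proof of the Lower Bounds (Theorem 2)

### D.1 Proof of Part (a)

We use Lemma 1 of Cai and Low (2011). For every even $k>0$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $k$ and with

$$\int|z|\,d\nu_1-\int|z|\,d\nu_0=2\delta_k,$$

where $k\delta_k$ tends to a positive constant. By symmetry, their means of $z^+$ differ by $\delta_k$.

Let $m=\lfloor n/2\rfloor$, and let $k$ be the smallest even integer with $2^k\ge8m$. Set

$$M=\lceil4T/m\rceil,\qquad \tau=\sqrt{\frac k{11M}},\qquad \epsilon=\frac{m\tau}4.$$

The assumption $T\ge n^5\ln n$ implies $\epsilon\le1/(8m)$.

**Step 1: The instances.** There are $m$ *sources*, each with revenue $1/2$ and size $1$. There are $m$ *targets*, each with revenue $1$ and size $m+1$. The capacity is $2m+1$, so an assortment is feasible exactly when it has at most one target. If $n$ is odd, the remaining product has size $0$ and is never visited.

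Let $U$ be the uniform distribution on the targets and the state $0$. The first choice is a uniformly random source with probability $1/2$, and is drawn from $U$ otherwise. The row of $\rho$ at each target is $U$. For $\theta\in[-1,1]^{m\times m}$, the row of source $i$ is

$$\rho(i,0)=\frac{1-2\epsilon\sum_j\theta_{ij}}{m+1},\qquad \rho(i,j)=\rho(i,0)+2\epsilon\theta_{ij}\quad\text{for each target }j.$$

These entries sum to $1$. They are nonnegative because $\epsilon\le1/(8m)$.

A chain started from $U$ visits a given target with probability $1/2$. So for source $i$ and target $j$,

$$h_j^*(i)=\rho(i,j)+\tfrac12\big(1-\rho(i,j)-\rho(i,0)\big)=\tfrac12+\epsilon\theta_{ij}.$$

Suppose target $j$ is offered, and $B$ is the set of sources that are not offered. Each offered source is bought with probability $1/(2m)$. The outcomes $j$ and $0$ have the respective probabilities

$$\frac14+\frac{|B|}{4m}\pm\frac\epsilon{2m}\sum_{i\in B}\theta_{ij}.\tag{15}$$

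The expected revenue is therefore $\frac12+\frac\epsilon{2m}\sum_{i\in B}\theta_{ij}$. Its maximum over $B$ is $\frac12+\frac\epsilon{2m}\sum_i\theta_{ij}^+$. An assortment with no target earns at most $1/4$, and the law of its outcome does not depend on $\theta$.

**Step 2: The priors.** Under $\mathbb P_0$, all entries of $\theta$ are independent with law $\nu_0$. Under $\mathbb P_j$, the entries of column $j$ have law $\nu_1$ instead.

Call $\theta$ *typical* if, in every column, the average of $\theta_{ij}^+$ is within $\delta_k/4$ of its mean. By Hoeffding's inequality, this fails with probability at most $2m\exp(-m\delta_k^2/8)$, which is at most $1/8$ for large $n$. For typical $\theta$ under $\mathbb P_j$, every assortment without $j$ is suboptimal by at least $\epsilon\delta_k/4$.

Fix an algorithm. Some target $j$ is offered at most $T/m$ times in expectation under $\mathbb P_0$. Let $E$ be the event that $j$ is offered at most $M$ times. Markov's inequality gives $\mathbb P_0(E)\ge3/4$.

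**Step 3: Changing one entry.** Pass from $\mathbb P_0$ to $\mathbb P_j$ by changing the law of one entry $\theta_{ij}$ at a time. In one such step, condition on all other entries.

By (15), $\theta_{ij}$ matters only when $j$ is offered and $i$ is not. Let $Q$ be the law of the outcome of such a round when $\theta_{ij}=0$. Both $Q(j)$ and $Q(0)$ are at least $1/4-\epsilon/2\ge1/8$. The true outcome can be simulated from a fresh sign $\sigma\in\{\pm1\}$ with mean $\tau\theta_{ij}$. Add $\sigma/8$ to $Q(j)$, subtract it from $Q(0)$, and sample. This is correct because $\tau/8=\epsilon/(2m)$.

The event $E$ is decided before an $(M+1)$-st sign is needed. So this step changes its probability by at most the total variation distance between the two laws of $(\sigma_1,\dots,\sigma_M)$.

Relative to uniform signs, these laws have densities $\int\prod_s(1+\tau z\sigma_s)\,d\nu(z)$ for $\nu\in\{\nu_0,\nu_1\}$. Their Fourier coefficients of degree $l$ agree for $l\le k$, and differ by at most $2\tau^l$ otherwise. By the Cauchy–Schwarz inequality and Parseval's identity, the distance is at most

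$$\Big(\sum_{l>k}\binom Ml\tau^{2l}\Big)^{1/2}\le\Big(\sum_{l>k}\Big(\frac{eM\tau^2}l\Big)^l\Big)^{1/2}\le\Big(\sum_{l>k}4^{-l}\Big)^{1/2}\le2^{-k}.$$

Summing over the $m$ entries gives $\mathbb P_j(E)\ge3/4-1/8$.

**Step 4: The regret.** Under $\mathbb P_j$, with probability at least $1/2$, the event $E$ occurs and $\theta$ is typical. The regret averaged over this prior is therefore at least

$$\frac12\,(T-M)\,\frac{\epsilon\delta_k}4=\Omega\Big(m^{3/2}\sqrt{T/k}\Big).$$

Some $\theta$ attains this bound, and $k=O(\ln n)$. ∎

### D.2 Proof of Part (b)

We use Theorem 5.1 of Auer et al. (2002), in the form given by its proof. Consider $n\ge2$ Bernoulli arms and a horizon $T_0\ge n$. A uniformly random arm has mean $\frac12+\epsilon$, where $\epsilon=\frac14\sqrt{n/T_0}$, and the others have mean $\frac12$. Then every algorithm has expected regret $\Omega(\sqrt{nT_0})$ against the good arm.

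Let all revenues be $1$, allow at most one product to be offered, and let each product's row of $\rho$ be uniform on $[n]_0$. Suppose the first choice is $j^*$ with probability $2\epsilon$, and is uniform on $[n]_0$ otherwise. Then $\{j^*\}$ sells with probability $\frac12+\epsilon$, and every other singleton sells with probability $\frac12$. The empty assortment gives no revenue and no information. This is the bandit above.

Let $d=\lfloor\ln N/\ln n\rfloor\ge1$. Use $d$ blocks of length $T_0=\lfloor T/d\rfloor\ge n$, each with its own context and an independent uniform $j^*$. In any remaining rounds, the first choice is $0$. Let $\Pi$ consist of the $n^d\le N$ maps from blocks to singletons.

One policy in $\Pi$ offers the good product in every block. Earlier blocks carry no information about the current $j^*$, so the bandit lower bound applies to each block. The total regret is $\Omega(d\sqrt{nT_0})=\Omega(\sqrt{nT\ln N/\ln n})$. ∎
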